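# Linear Competitive Ratio for Asymmetric Task Systems Using Log-Barrier Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.**We give a deterministic online algorithm that is $(17n-16)$-competitive on every task system with $n$ states, with no symmetry assumption on the switching costs. Borodin, Linial and Saks proved that the optimal ratio is $2n-1$ for symmetric costs and $O(n^2)$ in general. Our bound shows that the worst-case ratio is $\Theta(n)$. For randomized algorithms facing an adaptive online adversary we determine the worst-case ratio exactly: it is $2n-1$, as in the symmetric case. Both algorithms are derived from a logarithmic barrier on occupancy measures, which Levy, Cohen, Cassel and Mansour use for exploration in contextual MDPs. As far as we know, these are the first linear bounds that hold for all task systems.

## 1 Introduction

Task systems are a basic model of online computation. A machine is in one of $n$ states and receives tasks one at a time. The cost of a task depends on the state in which it is processed, and the machine may first switch from state $u$ to state $v$ at cost $d(u,v)$. An online algorithm is compared with the best schedule in hindsight, which may also switch.

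Most of the theory concerns *metrical* task systems, where $d(u,v)=d(v,u)$. Switching costs, however, often have a direction. A paint line, for example, moves cheaply from a light color to a dark one, but must be cleaned before it moves back.

Borodin, Linial and Saks (1992), whose work first appeared in 1987, defined the model for general $d$. They showed that every metrical task system has deterministic competitive ratio exactly $2n-1$. Without symmetry they proved two upper bounds, $O(n^2)$ and $(2n-1)\psi(d)$. Here $\psi(d)$ is the largest ratio between the cost of a cycle and the cost of its reversal, which is unbounded already for $n=3$. This left the worst-case ratio between $2n-1$ and $O(n^2)$, and we know of no later improvement.

**Contributions.** We determine the order of this ratio, and prove two further results.

1. Every task system has a deterministic $(17n-16)$-competitive algorithm (Theorem 3).
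2. For every $\epsilon>0$, every task system has a randomized algorithm that is $(2n-1+\epsilon)$-competitive against adaptive online adversaries. The constant $2n-1$ is optimal (Theorem 11).
3. Every task system has a random walk of *stretch* $n-1+\epsilon$. That is, the walk's expected cost of visiting any closed sequence of states in order is at most $n-1+\epsilon$ times the length of the sequence (Lemma 10).

**Comparison with Levy et al. (2023).** Our starting point is their algorithm for contextual MDPs, which maximizes a linear objective plus $\frac1\gamma\sum\log q$ over occupancy measures $q$. Its first-order condition has two consequences. The barrier costs only the number of its terms, divided by $\gamma$. Also, $\sum q'/q$ is controlled for all competing occupancy measures $q'$ at once.

They use these facts to bound estimation error. We take the competitor to be the adversary's schedule. The barrier then tells us how often to traverse each arc, so that the adversary pays for every move by which it escapes us. One barrier term per arc leads to a ratio of order $n^2$. Our main work is to make $n-1$ terms suffice, and to turn the resulting frequencies into a single deterministic walk.

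**Additional Related Literature.** Periodic traversals with waiting thresholds, and the reduction to continuous time, are due to Borodin et al. (1992). For symmetric costs, Coppersmith et al. (1993) obtained the optimal stretch $n-1$ from electrical networks, and derived a randomized $(2n-1)$-competitive algorithm. Tetali (1999) extended their approach to asymmetric costs that are the hitting times of an ergodic chain. Section 6 uses his trace inequality and removes that restriction. Against oblivious adversaries, the worst-case ratio of metrical task systems is $\Theta(\log^2 n)$ (Bubeck et al., 2021, 2023).

The first-order argument for the log-barrier also appears in contextual bandits (Foster et al., 2020; Zhang and Luo, 2024; Qin and Zhang, 2026). Barriers defined by integrals go back to Nesterov and Nemirovskii (1994). Completing a spanning tree to a circulation is standard for the asymmetric traveling salesman problem (Asadpour et al., 2017), and recursive halving of a multigraph is standard in edge coloring (Gabow, 1976).

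## 2 Preliminaries: Occupancy Measures and Potentials

Let $S$ be a set of $n\ge2$ states with a start state $x_0$. An *arc* is an ordered pair of distinct states. The costs satisfy $d(u,u)=0$, $d(u,v)>0$ for $u\ne v$, and the triangle inequality. Write $D=\max_{u,v}d(u,v)$.

A *circulation* is a nonnegative vector $f$, indexed by arcs, whose inflow equals its outflow at each state. Up to scaling, circulations are the long-run occupancy measures of walks on $S$.

The *slack* of an arc $e=(u,v)$ under a potential $\phi\in\mathbb R^S$ is
$$s_e(\phi)=d(u,v)+\phi_u-\phi_v .$$
Define
$$\mathcal P=\{\phi:\ \phi_{x_0}=0,\ s_e(\phi)\ge0\text{ for all arcs }e\}.$$
This is a convex body in $\mathbb R^{n-1}$ with $0$ in its interior. On $\mathcal P$ we have $|\phi_v|\le D$ and $s_e\le2D$.

We use the following standard facts about network flows (Schrijver, 2003, Chapters 11–12).

**Fact 1 (Duality and integrality).**

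(i) For every arc vector $a\ge0$,
$$\min\{\langle d,f\rangle: f\ge a\text{ is a circulation}\}=\max_{\phi\in\mathcal P}\sum_e a_es_e(\phi).$$
If $a$ is integral, the minimum is attained by an integral circulation.

(ii) For every circulation $f$ there is an integral circulation between $\lfloor f\rfloor$ and $\lceil f\rceil$.

**Notations.** A *tree* is a set of $n-1$ arcs that forms a spanning tree of $S$ when directions are ignored. Paths and connected components also ignore directions, and an isolated state counts as a component. The powers of two are $1,2,4,\dots$.

## 3 Problem Setup: Asymmetric Task Systems

**Interaction protocol.** The algorithm knows $(S,d)$ and starts at $x_0$. In each round $t=1,\dots,T$:

1. a task $\tau_t\in[0,\infty)^S$ is revealed;
2. the algorithm chooses a state $x_t$;
3. it pays $d(x_{t-1},x_t)+\tau_t(x_t)$.

Let $\mathrm{ALG}$ be the total payment, and let $\mathrm{OPT}$ be the least cost of any schedule starting at $x_0$. The algorithm is *$\rho$-competitive* if $\mathrm{ALG}\le\rho\,\mathrm{OPT}+\beta$ for all task sequences, where $\beta$ does not depend on the sequence. The *competitive ratio* of $(S,d)$ is the infimum of the achievable $\rho$.

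An *adaptive online adversary* (Ben-David et al., 1994) chooses $\tau_t$ and its own state $y_t$ as functions of the first $t-1$ rounds. It starts at $y_0=x_0$, and its total cost is $\mathrm{ADV}$. Against such an adversary we require $\mathbb E[\mathrm{ALG}]\le\rho\,\mathbb E[\mathrm{ADV}]+\beta$.

### 3.1 Continuous Time

We describe our algorithms through a *walker* that may switch at any real time. During $[t-1,t]$ it knows $\tau_1,\dots,\tau_t$, and it pays at rate $\tau_t(v)$ while in state $v$. It also pays for its switches.

**Lemma 2 (Borodin et al., 1992).** *If a walker switches finitely often in each round, some online algorithm pays no more than the walker on every run.*

**Proof.** Simulate the walker on $[t-1,t]$. Among the states where it spends positive time, let $x_t$ minimize $\tau_t$. The task cost does not increase. The states $x_0,x_1,\dots$ occur in order along the walker's route, so by the triangle inequality the switching cost does not increase either. ∎

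## 4 Algorithm and Main Result

To motivate the algorithm, apply the program of Levy et al. (2023) directly:
$$\max_{f\text{ circulation}}\ \sum_e\log f_e-\langle d,f\rangle .$$
Its solution is $f_e=1/s_e(\phi)$, where $\phi$ maximizes the dual barrier $\sum_e\log s_e$ over $\mathcal P$. Thus the average time between two uses of an arc equals the amortized price that the adversary pays for that arc. This is the property we need, but it costs $\langle d,f\rangle=n(n-1)$ per unit of time.

We therefore keep only the barrier terms of a tree. To stand in for the other arcs, the tree should be close to a minimum spanning tree for the slacks. The difficulty is that the slacks depend on the tree, and exchanging one arc can move the maximizer a long way. We obtain a stable substitute for the maximizer by integrating the exponential of the barrier. For a set of arcs $A$, let
$$Z(A)=\int_{\mathcal P}\ \prod_{e\in A}s_e(\phi)\,d\phi\ >0 .$$

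A *tour from $x$* is a finite list of instructions that starts and ends in state $x$. Each instruction is either a move along an arc or a *pause* at the current state.

> **Algorithm 1: Barrier Traversal**
>
> **Input:** a task system $(S,d)$ with start state $x_0$.
>
> 1. Choose a tree $\mathcal T$ that minimizes $Z(\mathcal T)$.
> 2. For $g\in\mathcal T$ set $\ell_g=Z(\mathcal T)/Z(\mathcal T-g)$. Set $\theta=\frac14\min_g\ell_g$.
> 3. Let $p_g$ be the largest power of two with $4\theta p_g\le\ell_g$. Set $N=\max_gp_g$.
> 4. Find a cheapest integral circulation $F$ with $F_g\ge N/p_g$ for all $g\in\mathcal T$.
> 5. Build the tour from $x_0$ that Lemma 8 provides for $F$ and $N$.
> 6. Let the walker repeat this tour forever. Moves are instantaneous. A pause ends when the task cost paid during it reaches $\theta$.
> 7. Serve the tasks as in Lemma 2.

**Theorem 3 (Competitive ratio).** *For every task system and every task sequence, Algorithm 1 satisfies*
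$$\mathrm{ALG}\le(17n-16)\left(\mathrm{OPT}+\tfrac32D\right).$$

The lower bound of Borodin et al. (1992) for symmetric costs then gives the following.

**Corollary 4.** *The largest deterministic competitive ratio of an $n$-state task system lies between $2n-1$ and $17n-16$.*

## 5 Analysis

The proof has three steps. Section 5.1 shows that $F$ is cheap and that the tree's periods are short compared with the slacks. Section 5.2 orders the arcs of $F$ so that the walker accumulates task cost evenly across states. Section 5.3 shows that no schedule can gain much from the remaining imbalance.

Let $\mathbb E_A$ denote expectation under the density $\prod_{e\in A}s_e/Z(A)$ on $\mathcal P$. This density is log-concave. By definition,
$$\mathbb E_A[s_e]=Z(A+e)/Z(A)\qquad\text{for }e\notin A. \tag{1}$$
In particular, $\ell_g=\mathbb E_{\mathcal T-g}[s_g]\le2D$.

### 5.1 Barrier Bounds

The first lemma is the counterpart of the first-order inequality of Levy et al. (2023). Integrating instead of maximizing adds only the dimension of $\mathcal P$ to the number of barrier terms.

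**Lemma 5 (The cost of the barrier).** *For every $\phi'\in\mathcal P$,*
$$\sum_{g\in\mathcal T}\frac{s_g(\phi')}{\ell_g}\le2(n-1).$$
*Consequently, $\langle d,F\rangle\le16(n-1)N\theta$.*

**Proof.** For $r\in[0,1)$, let $h(r)$ be the integral of $\prod_{g\in\mathcal T}s_g$ over $(1-r)\mathcal P+r\phi'$. This set lies in $\mathcal P$, where the integrand is nonnegative, so $h(r)\le h(0)$. Since slacks are affine, a change of variables gives
$$h(r)=(1-r)^{n-1}\int_{\mathcal P}\prod_{g\in\mathcal T}\big((1-r)s_g(\phi)+rs_g(\phi')\big)\,d\phi .$$
This is a polynomial in $r$, and
$$0\ge h'(0)=-2(n-1)Z(\mathcal T)+\sum_{g\in\mathcal T}s_g(\phi')Z(\mathcal T-g).$$
Dividing by $Z(\mathcal T)$ proves the first claim.

The choice of $p_g$ gives $1/p_g<8\theta/\ell_g$. By Fact 1(i),
$$\langle d,F\rangle=\max_{\phi'\in\mathcal P}\sum_{g\in\mathcal T}\frac N{p_g}s_g(\phi')\le8N\theta\cdot2(n-1).\qquad∎$$

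The next lemma says that adding one barrier term cannot reduce a mean slack by more than a constant factor. It is proved in Appendix A.1.

**Lemma 6 (Stability).** *Let $X,Y$ be nonconstant affine functions that are nonnegative on $\mathcal P$. Under any log-concave density on $\mathcal P$,*
$$\mathbb E[XY]\ge\tfrac14\,\mathbb E[X]\,\mathbb E[Y].$$

Let $\bar\phi=\mathbb E_{\mathcal T}[\phi]\in\mathcal P$.

**Lemma 7 (The tree covers every arc).** *Let $e=(u,v)$ be any arc, and let $g$ lie on the path in $\mathcal T$ between $u$ and $v$. Then $\ell_g\le4s_e(\bar\phi)$.*

**Proof.** Put $A=\mathcal T-g$. The arc $e$ joins the two components of $A$, so $A+e$ is a tree. By the choice of $\mathcal T$ we have $Z(A+e)\ge Z(\mathcal T)$. By (1), this says that $\mathbb E_A[s_e]\ge\ell_g$. Lemma 6 now gives
$$s_e(\bar\phi)=\mathbb E_{\mathcal T}[s_e]=\frac{\mathbb E_A[s_es_g]}{\mathbb E_A[s_g]}\ge\frac14\mathbb E_A[s_e]\ge\frac{\ell_g}4 .\qquad∎$$

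### 5.2 Balanced Tours

Two states are *$p$-balanced* in a tour if, in every prefix of the tour, their numbers of pauses differ by at most $p$. The next lemma achieves balance at all scales at once, using only the moves in $F$.

**Lemma 8 (Balanced Euler tour).** *Let $N$ be a power of two and let $F$ be any integral circulation. Let $K$ be a component of the support of $F$, and let $x\in K$. There is a tour from $x$, staying in $K$, with the following properties.*

(a) *It traverses each arc $e$ within $K$ exactly $F_e$ times.*

(b) *It pauses exactly $N$ times at each state of $K$.*

(c) *For every power of two $p\le N$, any two states of $K$ that are joined by a path of arcs with $F_e\ge N/p$ are $p$-balanced.*

**Proof.** We use induction on $N$. Note that (b) implies (c) for $p=N$. For $N=1$, it therefore suffices to take an Euler tour of $K$ and insert one pause at each state.

Let $N\ge2$. Applying Fact 1(ii) to $F/2$, write $F=F^1+F^2$, where $F^1$ and $F^2$ are integral circulations and $F^i\ge\lfloor F/2\rfloor$. A *piece* is a pair $(i,K')$, where $K'\subseteq K$ is a component of the support of $F^i$. Every state of $K$ lies in exactly two pieces, one for each $i$.

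*Construction.* To **run** the piece $(i,K')$ from a state $y\in K'$, mark the piece as started. Then follow the tour that the induction hypothesis gives for $N/2$, $F^i$, $K'$ and $y$, subject to one rule:

> Before each instruction, check whether the current state lies in a piece that has not been started. If so, first run that piece from the current state.

A run ends where it began, so the interrupted tour can always resume. Our tour is the list of instructions executed when either piece containing $x$ is run from $x$.

*Properties (a) and (b).* No piece is run twice. A piece that is run pauses at each of its states, so every piece that meets it is also run. The intersection graph of the pieces is connected because $K$ is connected. Hence every piece is run exactly once, which gives (a) and (b).

*Property (c).* Let $p\le N/2$, and suppose that $u$ and $v$ are joined by a path of arcs with $F_e\ge N/p$. Since $N/p$ is even, these arcs satisfy $F^i_e\ge(N/2)/p$ for both $i$. Thus, for each $i$, one piece $J^i$ of $F^i$ contains both $u$ and $v$, and they are $p$-balanced in its tour. All pauses at $u$ and $v$ belong to $J^1$ or $J^2$.

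Consider the first pause that is executed at either $u$ or $v$. By symmetry, assume that it belongs to $J^1$. By the rule, $J^2$ has already been started. It has not finished, since it has not yet paused at $u$. So the run of $J^2$ is suspended below that of $J^1$ on the recursion stack, and it resumes only after $J^1$ finishes.

It follows that all pauses of $J^1$ at $u$ and $v$ precede all those of $J^2$. The two counts differ by at most $p$ during the first group of pauses. Both equal $N/2$ after it, so they also differ by at most $p$ during the second group. ∎

In Algorithm 1 the support of $F$ contains $\mathcal T$, so the lemma applies with $K=S$.

### 5.3 Competitive Ratio

**Proof of Theorem 3.** Task costs are finite and $\theta>0$, so the walker switches finitely often in each round. By Lemma 2, it suffices to bound the walker's cost.

Let $w_v(r)$ be the task cost that the walker has paid in state $v$ up to time $r$. Fix an arc $(u,v)$, and let $g$ maximize $p_g$ on the tree path between $u$ and $v$. Every arc $e$ of this path has $F_e\ge N/p_g$. By Lemma 8(b) and (c), $u$ and $v$ are $p_g$-balanced throughout the repeated tour. The vector $w(r)/\theta$ is a convex combination of the pause counts of two consecutive prefixes. Together with Lemma 7, this gives, for all $r$,
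$$w_v(r)-w_u(r)\le\theta p_g\le\ell_g/4\le d(u,v)+\bar\phi_u-\bar\phi_v . \tag{2}$$
The inequality between the outer terms also holds when $u=v$.

Let $y_0=x_0,y_1,\dots,y_T$ be an optimal schedule. During round $t$, the value $w_v$ grows by at most $\tau_t(v)$. Using (2) at time $t-1$,
$$w_{y_t}(t)-w_{y_{t-1}}(t-1)\le\tau_t(y_t)+d(y_{t-1},y_t)+\bar\phi_{y_{t-1}}-\bar\phi_{y_t}.$$
Summing over $t$ gives
$$w_{y_T}(T)\le\mathrm{OPT}-\bar\phi_{y_T}\le\mathrm{OPT}+D .$$

Suppose that the walker has completed $k$ tours by time $T$. Then $w_v(T)\ge kN\theta$ for every $v$, so $kN\theta\le\mathrm{OPT}+D$. By Lemmas 5 and 8, one tour costs
$$\langle d,F\rangle+nN\theta\le(17n-16)N\theta .$$
Finally, $N\theta\le\max_g\ell_g/4\le D/2$. Therefore
$$\mathrm{ALG}\le(17n-16)(k+1)N\theta\le(17n-16)\left(\mathrm{OPT}+\tfrac32D\right).\qquad∎$$

## 6 Randomized Solution

Randomization gives the exact constant against adaptive online adversaries. Here we keep the full barrier of Levy et al. (2023), with a small weight. The reward of an arc is a hitting cost of the chosen policy itself.

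Let $\mathcal Q$ be the polytope of circulations with $\langle d,f\rangle=1$. Fix $\omega\ge0$ and put $\Gamma=1+n\omega$. For a strictly positive $f\in\mathcal Q$, let $f_u=\sum_xf_{ux}$. Consider the Markov chain that steps from $u$ to $x$ with probability $f_{ux}/f_u$ and is charged $\omega/f_u+d(u,x)$ for the step. Let $H_f(u,v)$ be its expected total charge from $u$ until it first reaches $v$, with $H_f(v,v)=0$. The function $H_f$ satisfies the triangle inequality and is continuous in $f$.

**Lemma 9 (Hitting costs).** *For all states $u,v$,*
$$\omega+\sum_xf_{ux}\big(d(u,x)+H_f(x,v)-H_f(u,v)\big)=\Gamma\cdot\mathbb I[u=v]. \tag{3}$$
*Moreover, $\langle f,H_f\rangle\le\Gamma(n-1)$.*

The inequality is a weighted form of one by Tetali (1999). Appendix A.2 contains a proof.

**Lemma 10 (A barrier fixed point).** *Let $\epsilon\in(0,1]$ and $\lambda=n-1+\epsilon$. There is a strictly positive $f\in\mathcal Q$ such that every closed walk $C$ satisfies*
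$$\sum_{e\in C}H_f(e)\le\Gamma\lambda\sum_{e\in C}d(e).$$
*In particular, $\omega=0$ gives a random walk of stretch $n-1+\epsilon$.*

**Proof.** Put $\gamma=n(n-1)/\epsilon$, $B=3nD$ and $b_f(e)=\min\{H_f(e)/\Gamma,B\}$. For strictly positive $f\in\mathcal Q$, define
$$R(f)=\arg\max_{q\in\mathcal Q}\ \langle q,b_f\rangle+\frac1\gamma\sum_e\log q_e .$$
The polytope $\mathcal Q$ contains the constant vector with entries $a=1/\sum_ed(e)$. Hence the maximizer $q=R(f)$ is strictly positive, and it is unique by strict concavity. First-order optimality gives, for all $q'\in\mathcal Q$,
$$\langle q',b_f\rangle+\frac1\gamma\sum_e\frac{q'_e}{q_e}\le\langle q,b_f\rangle+\epsilon . \tag{4}$$

The right side of (4) is at most $B'=1+B/\min_ed(e)$. Taking $q'$ to be the constant vector shows that $q_e\ge\alpha:=a/(\gamma B')$ for every arc. So $R$ maps the nonempty compact convex set $\{f\in\mathcal Q:f\ge\alpha\}$ into itself. On this set, $R(f)$ is the unique maximizer of a jointly continuous function, so $R$ is continuous. Brouwer's theorem gives a point with $R(f)=f$.

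At this point, (4) and Lemma 9 give $\langle q',b_f\rangle\le\lambda$ for all $q'\in\mathcal Q$. Take $q'$ to be the vector of arc counts of $C$ divided by the length of $C$. This gives
$$\sum_{e\in C}b_f(e)\le\lambda\sum_{e\in C}d(e).$$
For cycles with two arcs, it yields $b_f(e)\le2nD<B$. Hence the truncation is inactive, and $b_f=H_f/\Gamma$. ∎

**Theorem 11 (Randomized competitive ratio).** *For every task system and every $\epsilon\in(0,1]$, there is a randomized algorithm such that every adaptive online adversary satisfies*
$$\mathbb E[\mathrm{ALG}]\le(2n-1+\epsilon)\big(\mathbb E[\mathrm{ADV}]+D\big).$$
*On the uniform metric, no ratio below $2n-1$ is achievable.*

**Proof.** Apply Lemma 10 with $\omega=1/\lambda$. Then
$$\rho:=\Gamma\lambda=\Gamma/\omega=2n-1+\epsilon .$$
During $[t-1,t]$, let the walker jump from $u$ to $x$ at rate $\tau_t(u)f_{ux}/\omega$. Let $X_t$ be its state at time $t$, and let $c_t$ be its cost in round $t$.

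Condition on the first $t-1$ rounds, which fixes $\tau_t$ and $y_t$. Consider the walker's accumulated cost plus $H_f(\text{current state},y_t)$. By (3), its drift in state $u$ is $\rho\,\tau_t(u)\,\mathbb I[u=y_t]$. Dynkin's formula gives
$$\mathbb E\big[c_t+H_f(X_t,y_t)\mid\text{past}\big]\le H_f(X_{t-1},y_t)+\rho\,\tau_t(y_t).$$
Also, $H_f(X_{t-1},y_t)\le H_f(X_{t-1},y_{t-1})+H_f(y_{t-1},y_t)$. Summing over $t$,
$$\mathbb E\sum_tc_t\le\mathbb E\sum_t\big(\rho\,\tau_t(y_t)+H_f(y_{t-1},y_t)\big).$$
Close the adversary's walk by a step from $y_T$ to $y_0$. Lemma 10 then gives
$$\sum_tH_f(y_{t-1},y_t)\le\rho\Big(D+\sum_td(y_{t-1},y_t)\Big).$$
Lemma 2 completes the upper bound. The lower bound is known, and Appendix A.3 recalls its proof. ∎

## 7 Discussion

Asymmetric switching costs raise the worst-case deterministic ratio by at most a constant factor. They do not raise the worst-case randomized ratio against adaptive online adversaries at all.

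We have not determined the exact deterministic constant, and we do not know whether $2n-1$ is always achievable. Our results concern the competitive ratio only: we make no claim that the tree of Algorithm 1 or the fixed point of Lemma 10 can be found in polynomial time. We also leave open the ratio of asymmetric task systems against oblivious adversaries.

## A Proofs

### A.1 Stability (Lemma 6)

Scale $X$ and $Y$ to have mean $1$. We first derive a classical tail bound (Barlow and Marshall, 1964).

By Prékopa (1973), a measure $\mu$ with a log-concave density satisfies
$$\mu((1-r)U+rV)\ge\mu(U)^{1-r}\mu(V)^r$$
for convex sets $U,V$ and $r\in(0,1)$. Applied to half-spaces, this shows that $G(x)=-\log\Pr[X\ge x]$ is convex. Also, $G(0)=0$.

Since $X$ has a continuous distribution, $e^{-G(X)}$ is uniform on $[0,1]$, so $\mathbb E[G(X)]=1$. Jensen's inequality gives $G(1)\le1$. By convexity, $\Pr[X\ge x]\ge e^{-x}$ for $x\in[0,1]$. The same holds for $Y$. Therefore
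$$\mathbb E[XY]=\int_0^\infty\!\!\int_0^\infty\Pr[X\ge x,\ Y\ge y]\,dx\,dy\ge\int_0^1\!\!\int_0^1(e^{-x}+e^{-y}-1)\,dx\,dy=1-\frac2e>\frac14.\qquad∎$$

### A.2 Hitting Costs (Lemma 9)

Write $H$ for the matrix $H_f$. Define the matrix $L$ by $(Lz)_u=\sum_xf_{ux}(z_u-z_x)$. Then $L\mathbf 1=0$, and $\mathbf 1^\top L=0$ because $f$ is a circulation. Put $\kappa_u=\omega+\sum_xf_{ux}d(u,x)$, so that $\sum_u\kappa_u=\Gamma$.

For $u\ne v$, conditioning on the first step gives $(LH)_{uv}=\kappa_u$. Each column of $LH$ sums to zero, so $(LH)_{vv}=\kappa_v-\Gamma$. Hence
$$LH=\kappa\mathbf 1^\top-\Gamma I,$$
which is (3).

Let $W=\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto $W$. For every nonzero complex vector $z$ orthogonal to $\mathbf 1$,
$$\operatorname{Re}(z^*Lz)=\tfrac12\sum_{u\ne x}f_{ux}|z_u-z_x|^2>0 .$$
So $L$ is invertible on $W$. From $L\,\Pi H\Pi=LH\Pi=-\Gamma\Pi$ we get $\Pi H\Pi=-\Gamma L^{-1}$ on $W$. Since $H$ has zero diagonal and $L=\Pi L\Pi$,
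$$\langle f,H\rangle=-\operatorname{tr}(L^\top H)=\Gamma\operatorname{tr}_W(L^{-1}L^\top).$$

Let $\nu$ be an eigenvalue of $L^{-1}L^\top$ on $W$, with eigenvector $z$. Then $L^\top z=\nu Lz$, so $\overline{z^*Lz}=\nu\,z^*Lz$, and hence $|\nu|=1$. The trace is therefore at most $\dim W=n-1$. ∎

### A.3 The Lower Bound in Theorem 11

This is the averaging argument of Manasse et al. (1990) and Coppersmith et al. (1993). Let every arc have cost $1$, and fix $\eta\in(0,1)$. The task $\tau_t$ costs $\eta$ at the algorithm's state $x_{t-1}$ and $0$ elsewhere. The algorithm pays $\eta$ if it stays and $1$ if it moves, so $\mathrm{ALG}\ge\eta T$.

Consider $2n-1$ adversaries that all issue these tasks. The first $n$ sit permanently at the $n$ different states. The other $n-1$ serve $\tau_t$ from the $n-1$ different states other than $x_{t-1}$. To maintain this, after the algorithm moves from $u$ to $v$, the one at $v$ moves to $u$.

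Together, the adversaries pay at most $2n$ for their initial placement, $\eta$ per task, and at most $1$ per move of the algorithm. Their total cost is at most $(1+\eta)\mathrm{ALG}+2n$. So one of them satisfies
$$\mathbb E[\mathrm{ADV}]\le\frac{(1+\eta)\,\mathbb E[\mathrm{ALG}]+2n}{2n-1}.$$
Letting $T\to\infty$ and then $\eta\to0$ rules out every ratio below $2n-1$. ∎
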